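# A short proof of the degeneracy of unstable discrete models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan, Nordman and Vardeman showed that a model for $N$ discrete observations puts almost all of its mass on a modal set once the log-ratio of its extreme probabilities grows faster than $N$. We prove this theorem in two sentences, by adding up the probabilities outside the modal set. The resulting bound holds for every $N$ and is sharp within a factor of three. It also leads to a converse: instability is equivalent to superexponential decay of the mass outside the modal set. We recover the related results on sign reversal and likelihoods, and correct an exponent in the companion theorem on sensitivity.

**Keywords:** Degeneracy, Instability, Modal Sets, Graphical Models

## 1 Introduction

A probability model can be a poor description of data because nearly identical outcomes receive very different probabilities, or because only outcomes near a mode ever occur. The first defect is called sensitivity and the second degeneracy. This note concerns a single condition that produces both, and how little is needed to prove that it does.

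Let $\mathcal X$ be a set of $k<\infty$ values. For each $N\ge1$, let $P_{\theta_N}$ be a distribution for $\boldsymbol X_N=(X_1,\dots,X_N)$ that gives positive probability to every point of $\mathcal X^N$. Kaplan, Nordman and Vardeman [4], hereafter KNV, call these *Finite Outcome Everywhere Supported* (FOES) models. Nothing is assumed about the parameter $\theta_N$ or its dimension.

As KNV recount, the notion of instability goes back to Ruelle [6]. Handcock [2] studied degeneracy in network models, and Schweinberger [7] connected the two notions for discrete exponential families. KNV extended this connection to all FOES models. Their central result, Theorem 2 of [4], states that instability forces degeneracy. The simplest earlier proof we know is their own, which bounds the modal set and its complement separately and then studies the log-odds of the two. We show that the bound on the complement is enough. The counting device behind that bound is KNV's, and it is also standard in source coding; see Han [3] and the proof of Theorem 3 in Kontoyiannis and Verdú [5]. Our contribution is a shorter argument, together with a check that the shortening costs nothing essential.

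Section 2 lists some FOES models, and Section 3 states the main results. Section 4 illustrates their limits, including a counterexample to Theorem 1(ii) of KNV as printed. Section 5 treats likelihoods. Proofs are in Appendix A and use no result from the literature other than the Jensen and Markov inequalities. The proof of the degeneracy theorem does not use even these. All references to KNV are to the arXiv text.

## 2 Examples

### 2.1 Exponential Models

Any model $P_\theta(\boldsymbol x)\propto\exp[\theta^Tg_N(\boldsymbol x)]$ on $\mathcal X^N$ is of FOES type. Two cases with $\mathcal X=\{0,1\}$ are used below. The *Bernoulli model* has $g_N(\boldsymbol x)=\sum_ix_i$. In the *2-star model*, $\boldsymbol x$ records the $N=\binom n2$ possible edges of a graph on $n$ nodes, and $g_N(\boldsymbol x)$ counts the pairs of edges that share a node.

### 2.2 Models with Hidden Layers

Summing out some coordinates of a FOES model leaves a FOES model. The class therefore contains the laws of the visible variables in restricted and deep Boltzmann machines, whatever the number of hidden units.

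## 3 Main Results on Instability

### 3.1 The Instability Criterion

Write $P=P_{\theta_N}$, and let $p_+$ and $p_-$ be the largest and smallest values of $P(\boldsymbol x)$. Outcomes attaining them are called modes and anti-modes. The log-ratio of extremal probabilities, denoted $\mathrm{LREP}(\theta_N)$ by KNV, is
$$R_N=\log(p_+/p_-).$$

**Definition 1 (KNV).** A FOES model sequence is *S-unstable* if $R_N/N\to\infty$ as $N\to\infty$.

### 3.2 Sensitivity and Degeneracy

For $k\ge2$, let $\Delta_N\geq 0$ be the largest value of $\log[P(\boldsymbol x)/P(\boldsymbol x^*)]$ over outcomes $\boldsymbol x,\boldsymbol x^*$ that differ in exactly one component.

**Theorem 1.** *Every FOES model with $k\geq2$ satisfies $\Delta_N\ge R_N/N$. Hence, for any $C>0$:*

*(i) if $R_N/N>C$, then $\Delta_N>C$;*

*(ii) if the sequence is S-unstable, then for all large $N$ some outcomes $\boldsymbol x,\boldsymbol x^*$ differing in one component have $P(\boldsymbol x)/P(\boldsymbol x^*)>\exp[C]$.*

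**Remark 1.** Theorem 1(ii) of KNV is printed with $\exp[NC]$ in place of $\exp[C]$. That statement is false (Section 4.1). Their proof establishes $\Delta_N\to\infty$, which is the version above. The printed conclusion does follow from Theorem 1 under the stronger hypothesis $R_N/N^2\to\infty$.

For $0<\epsilon<1$, the *$\epsilon$-modal set* of KNV is
$$\mathcal M_\epsilon=\{\boldsymbol x:\log P(\boldsymbol x)>(1-\epsilon)\log p_++\epsilon\log p_-\}=\{\boldsymbol x:P(\boldsymbol x)>p_+e^{-\epsilon R_N}\}.\tag{1}$$
The next result is their degeneracy theorem, with an explicit bound added.

**Theorem 2.** *For every FOES model, every $N\geq1$ and every $0<\epsilon<1$,*
$$P(\boldsymbol X_N\notin\mathcal M_\epsilon)\le k^Ne^{-\epsilon R_N}.\tag{2}$$
*In particular, an S-unstable sequence satisfies $P(\boldsymbol X_N\in\mathcal M_\epsilon)\to1$ as $N\to\infty$.*

The reason is that there are only exponentially many outcomes, while each one outside $\mathcal M_\epsilon$ is superexponentially unlikely.

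**Remark 2.** The proof in KNV has four steps:

1. bound $P(\mathcal M_\epsilon)$ from below by locating a mode in it;
2. bound $P(\mathcal M_\epsilon^c)$ from above by counting;
3. divide the two bounds, so that a factor $p_+$ cancels;
4. show that the scaled log-odds diverges, and convert back to a probability.

We keep the second step and replace the other three by $p_+\le1$. If $B$ is the right side of (2), their odds inequality implicitly gives the bound $B/(1+B)$. This is within a factor of two of $\min\{1,B\}$, so the three extra steps gain only a constant.

In fact, no argument based on $R_N$ can improve (2) by more than a constant factor.

**Proposition 1.** *Fix $0<\epsilon<1$.*

*(i) A FOES model sequence is S-unstable if and only if $P(\boldsymbol X_N\notin\mathcal M_\epsilon)^{1/N}\to0$.*

*(ii) If $k^N\ge4$ and $R>0$, some FOES model on $\mathcal X^N$ has $R_N=R$ and*
$$P(\boldsymbol X_N\notin\mathcal M_\epsilon)\ge\tfrac13\min\{1,k^Ne^{-\epsilon R}\}.$$

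The same count describes a change in the sign of the parameter. Write $Q=P_{-\theta_N}$, with extreme probabilities $q_+$ and $q_-$. KNV impose the following condition, which holds for the exponential models of Section 2.1.

**Model Condition PSR** (parameter sign reversal). For all $N$ and $\boldsymbol x\in\mathcal X^N$, $\;P(\boldsymbol x)Q(\boldsymbol x)=p_+q_-$.

**Corollary 1.** *Under PSR, the modes of $P$ are the anti-modes of $Q$ and conversely, and both models have the same $R_N$. Moreover, with $\mathcal M_\epsilon$ the modal set of $P$,*
$$Q(\boldsymbol X_N\in\mathcal M_\epsilon)\le k^Ne^{-(1-\epsilon)R_N}.$$
*Thus, if the sequence $P_{\theta_N}$ is S-unstable, then so is $P_{-\theta_N}$, and $P_{-\theta_N}(\boldsymbol X_N\in\mathcal M_\epsilon^c)\to1$.*

## 4 Illustrations

### 4.1 One-parameter Exponential Models

The Bernoulli model has $R_N=N|\theta_N|$ and $\Delta_N=|\theta_N|$, so the inequality of Theorem 1 can be an equality. Take $\theta_N=\log N$. The sequence is S-unstable, but a one-component change multiplies probability by $N$ or $1/N$. Since $N<e^N$, the conclusion printed in Theorem 1(ii) of KNV fails at $C=1$ for every $N$.

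It also fails for a fixed parameter. In the 2-star model with $\theta\ne0$, the statistic ranges from $0$ to $N(n-2)$, and one edge changes it by at most $2(n-2)$. Hence $R_N/N=|\theta|(n-2)\to\infty$, while $\Delta_N\le2|\theta|(n-2)=o(N)$.

### 4.2 Two-level Models

Let $k\ge2$. Give weight $e^{-N^2}$ to one outcome and weight $1$ to all others, and normalize. Then $R_N=N^2$, so the sequence is S-unstable. However, $\mathcal M_\epsilon$ omits just one outcome, and the model is within $k^{-N}$ of uniform in total variation. Thus Theorem 2 can hold simply because the modal set is large.

Now fix $a>1$, and give weight $1$ to one outcome and weight $(ak)^{-N}$ to all others. Here $\mathcal M_\epsilon$ is a single point and its complement has probability at most $a^{-N}$. Yet $R_N/N=\log(ak)$ is bounded. So no fixed exponential rate can replace the superexponential decay in Proposition 1(i).

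## 5 Consequences for Likelihoods

When $R_N>0$, define the standardized log-likelihood
$$G_P(\boldsymbol x)=\frac{\log[P(\boldsymbol x)/p_-]}{R_N}\in[0,1],$$
and define $G_Q$ likewise. In their Section 5.1, KNV deduce the limiting behavior of these quantities from their degeneracy theorem. It can also be obtained directly, with a rate.

**Theorem 3.** *Every FOES model with $R_N>0$ satisfies*
$$\mathrm E_P\,|1-G_P(\boldsymbol X_N)|\le\frac{N\log k}{R_N}.\tag{3}$$
*For an S-unstable sequence, therefore, $G_P(\boldsymbol X_N)\to1$ in expectation and in probability under $P$. If PSR also holds, then $G_Q(\boldsymbol X_N)\to1$ in both senses under $Q$.*

**Remark 3.** Inequality (3) comes from the familiar fact that entropy is at most the logarithm of the number of outcomes [1]. Since $\mathcal M_\epsilon^c=\{1-G_P\ge\epsilon\}$, Markov's inequality turns (3) into
$$P(\boldsymbol X_N\notin\mathcal M_\epsilon)\le \frac{N\log k}{\epsilon R_N}.$$
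This is a second short proof of the limit in Theorem 2, independent of the first but with a weaker rate.

## 6 Concluding Remarks

The degeneracy theorem rests on two facts: a probability is at most $1$, and there are $k^N$ outcomes. No lower bound on the mass of a mode is needed. The product structure of the sample space matters only for sensitivity, and (2) holds on any finite sample space with its cardinality in place of $k^N$. Section 4.2 shows that the size of the modal set is a separate question, which must be settled from the form of the particular model.

## Appendix A. Proofs

**Proof of Theorem 1.** Turn an anti-mode into a mode by overwriting its $N$ components one at a time. Each step raises $\log P$ by at most $\Delta_N$, and the total rise is $R_N$. Hence $R_N\le N\Delta_N$, which gives (i) and (ii). (This path argument is KNV's.) $\square$

**Proof of Theorem 2.** By (1) and $p_+\le1$, each outcome outside $\mathcal M_\epsilon$ has probability at most $e^{-\epsilon R_N}$. There are at most $k^N$ such outcomes, so
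$$P(\boldsymbol X_N\notin\mathcal M_\epsilon)\le k^Ne^{-\epsilon R_N}=\big(ke^{-\epsilon R_N/N}\big)^N,$$
which tends to $0$ when $R_N/N\to\infty$. $\square$

**Proof of Proposition 1.** (i) An anti-mode lies outside $\mathcal M_\epsilon$ and has probability $p_+e^{-R_N}\ge k^{-N}e^{-R_N}$. Together with (2), this gives
$$k^{-1}e^{-R_N/N}\le P(\boldsymbol X_N\notin\mathcal M_\epsilon)^{1/N}\le ke^{-\epsilon R_N/N},$$
and the equivalence follows.

(ii) Give weight $1$ to one outcome, $e^{-R}$ to a second, and $e^{-\epsilon R}$ to all the rest, and normalize. Then $R_N=R$, and $\mathcal M_\epsilon$ consists of the first outcome alone. Put $B=k^Ne^{-\epsilon R}$. The other outcomes have total weight $S\ge(k^N-2)e^{-\epsilon R}\ge B/2$, so
$$P(\boldsymbol X_N\notin\mathcal M_\epsilon)=\frac S{1+S}\ge\frac B{2+B}\ge\tfrac13\min\{1,B\}.\qquad\square$$

**Proof of Corollary 1.** Under PSR, $Q$ is proportional to $1/P$. This exchanges modes with anti-modes and gives $q_+/q_-=p_+/p_-$. For $\boldsymbol x\in\mathcal M_\epsilon$,
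$$Q(\boldsymbol x)=\frac{p_+q_-}{P(\boldsymbol x)}<q_-e^{\epsilon R_N}=q_+e^{-(1-\epsilon)R_N}\le e^{-(1-\epsilon)R_N}.$$
Summing over at most $k^N$ outcomes gives the bound, which tends to $0$ when $R_N/N\to\infty$. $\square$

**Proof of Theorem 3.** By $p_+\le1$ and Jensen's inequality,
$$R_N\,\mathrm E_P|1-G_P(\boldsymbol X_N)|=\mathrm E_P\log\frac{p_+}{P(\boldsymbol X_N)}\le\log\mathrm E_P\frac1{P(\boldsymbol X_N)}=\log k^N.$$
This is (3). It gives convergence in expectation for an S-unstable sequence, and Markov's inequality then gives convergence in probability. Under PSR, $Q$ has the same $R_N$ by Corollary 1, so the same argument applies to $Q$. $\square$
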